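# Componentwise Rounding of Network Flows to Floating Point Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to round a given network flow to binary floating point numbers, with unbounded exponents, so that flow conservation holds exactly and the largest relative error on any edge is small. The complexity of this problem depends on a single bit. For every mantissa length $p\ge 3$ it is NP-hard to distinguish flows that can be rounded to $p$ bits with error at most $2^{1-p}$ from flows that require an error above $1/4$. If the output may use $p+1$ bits, then a polynomial time algorithm, working in exact rational arithmetic, comes within a factor $2^{O(\sqrt{\log m\log\log m})}$ of the best $p$-bit error. Here $m$ is the number of edges. We also bound the best error in terms of the gaps between the flow values in the cuts of the network.

## 1 Introduction

Althaus and Mehlhorn [AM97] compute a flow whose values are $p$-bit floating point numbers, which is conserved exactly, and whose value is within relative error $O(m2^{-p})$ of the maximum. They achieve exactness by making all values multiples of one power of two. This gives up the main attraction of floating point numbers, namely that small and large numbers are equally accurate: an edge that should carry a small flow may lose all of it. We ask to what extent exact conservation is compatible with a small relative error on *every* edge.

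A *$p$-bit number* is a number $a2^k$, where $a$ and $k$ are integers and $0\le a<2^p$. Let $G=(V,E)$ be a directed graph, with loops and parallel edges allowed. We identify source and sink, so that a flow becomes a *circulation*, i.e., a vector in $\mathbb R^E$ that is conserved at every vertex. Let $f\ge 0$ be a circulation. The *error* of a vector $x$ is the least $\varepsilon$ with

$$|x(e)-f(e)|\le\varepsilon f(e)\qquad\text{for all }e\in E.$$

Let $\varepsilon_p(f)$ be the least error of a circulation whose values are all $p$-bit numbers. The zero circulation shows that $\varepsilon_p(f)\le 1$.

This notion of error yields backward stability. Suppose that $f$ is a maximum flow for capacities $c$ and that the flow $x$ has error $\varepsilon<1$. Multiply $c(e)$ by $x(e)/f(e)$ wherever $f(e)>0$. Then $x$ is feasible and saturates the same cuts as $f$. Thus $x$ is an *exact* maximum flow after a relative change of at most $\varepsilon$ in each capacity.

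A small error is not always attainable. Let two edges with flows $1$ and $2^{-2p}$ merge into a third. If the error is at most $1/2$, the two large values are multiples of $2^{-p}$, so their difference cannot be close to $2^{-2p}$. We therefore want to come close to $\varepsilon_p(f)$ for each given $f$, and to know when this number is small. In algorithmic statements $f$ is given by rationals in binary and $p$ is given in unary. We show the following.

- For every $p\ge3$ it is NP-hard to distinguish $\varepsilon_p(f)\le 2^{1-p}$ from $\varepsilon_p(f)>1/4$ (Theorem 1).
- A $(p+1)$-bit circulation with error at most $2^{O(\sqrt{\log m\log\log m})}\,\varepsilon_p(f)$ can be computed in polynomial time (Theorem 2). The factor is $m^{o(1)}$ and depends neither on $p$ nor on the range of the flow values.
- We have $\varepsilon_p(f)=O(\kappa 2^{-p}\log^2m\log\log m)$, where $\kappa$ measures the largest gap between flow values within a minimal cut. Neither $\kappa$ nor one factor $\log m$ can be removed (Theorem 3).

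The algorithm uses exact rational arithmetic; only its output is in floating point. The bounds are asymptotic, and we make no claim about practical efficiency.

Rounding a flow to a grid that is the same for all edges is classical, see [Bac66, KP15]. In the lattice of integer flows even a closest vector in the Euclidean norm can be found in polynomial time [MPSV20]. Fixing the exponents turns a floating point approximation problem into a closest vector problem, an idea used for polynomials in [BC07]. In our case each edge then has its own grid, and the integrality theorem for flows no longer applies. General lattice reduction [Bab86] gives an exponential approximation factor. For general lattices of dimension $m$ in the maximum norm, even a factor $m^{c/\log\log m}$ is NP-hard to achieve for some $c>0$ [Din02]. Our factor lies below this threshold. We know of no earlier work on the componentwise problem for flows.

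The algorithm makes two passes over the orders of magnitude. Going up, it finds cuts across which the small edges have so little freedom that their net flow is the same in every good rounding, and it fixes these net flows. Going down, it rounds the large edges and sends the resulting imbalance through smaller ones without disturbing what has been fixed. Our tools are the decomposition trees introduced by Räcke [Räc02] and vertex sparsifiers. Balancing the width of a level against a loss that multiplies from level to level is familiar from fast cut algorithms, e.g., [Mad10].

We delete edges without flow and isolated vertices, so that $f>0$ and $|V|\le m$. In asymptotic bounds we assume $m\ge4$, and logarithms are binary. For $a>0$ let $\mathrm{ulp}(a)=2^{\lfloor\log a\rfloor-p+1}$. Then $2^{-p}a<\mathrm{ulp}(a)\le2^{1-p}a$, and every $p$-bit number that is at least $a$ is a multiple of $\mathrm{ulp}(a)$.

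## 2 Rounding without an Extra Bit

The spacing of the $p$-bit numbers doubles at each power of two. We use this to express inequalities. Let $N=2^p\ge8$ and let $\gamma$ be a power of two. A $p$-bit number is a multiple of $\gamma$ if it is at least $N\gamma/2$, and a multiple of $2\gamma$ if it is at least $N\gamma$.

We need two gadgets. Each leads from a vertex $u$ to a vertex $v$ and has one private vertex $v'$. In their description, $x$ is any $p$-bit circulation with error at most $1/4$.

1. A *pin of size $\gamma$* has an edge $(u,v')$ with flow $\gamma$, an edge $(v',v)$ with flow $(3N/4+1)\gamma$, and an edge $(v,v')$ with flow $(3N/4)\gamma$. These are $p$-bit numbers. In $x$ the two large edges carry at least $9N\gamma/16$, and hence multiples of $\gamma$. So $x(u,v')$ is a multiple of $\gamma$, and the error bound forces it to be $\gamma$. Thus the pin transports exactly $\gamma$.

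2. A *valve of size $\gamma$ with setting $\sigma\in[0,1]$* has two edges $(u,v')$, with flows $\gamma$ and $(N-1-\sigma)\gamma$, and an edge $(v',v)$ with flow $(N-\sigma)\gamma$. In $x$ the two large edges carry at least $\frac34(N-2)\gamma\ge N\gamma/2$. As before, the small edge carries exactly $\gamma$, so the large edges carry consecutive multiples of $\gamma$. One of these is an odd multiple, and is therefore at most $(N-1)\gamma$. Thus the valve transports $(N-k)\gamma$ for an integer $k\ge0$.

We reduce from exact cover by 4-element sets. This problem is NP-complete: in an instance of exact cover by 3-element sets [GJ79] with $3t$ elements, add $t$ new elements and extend each triple by one new element in all possible ways. By linear programming we find numbers $\sigma_S\ge0$, one for each set $S$, with $\sum_{S\ni i}\sigma_S=1$ for every element $i$. We may assume that they exist, since otherwise there is no exact cover.

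The network has a vertex $o$, a vertex for each set, and a vertex for each element. It contains

- for each $S$, a valve of size $4$ with setting $\sigma_S$ from $o$ to $S$;
- for each pair $i\in S$, a valve of size $1$ with setting $\sigma_S$ from $S$ to $i$, and a pin of size $N$ from $i$ to $o$;
- for each $i$, a pin of size $1$ from $o$ to $i$.

The equations for $\sigma$ make this a circulation $f$.

If there is an exact cover, we replace $\sigma$ by its indicator vector. This gives a $p$-bit circulation with error at most $1/(N-2)\le2^{1-p}$.

Conversely, let $x$ be a $p$-bit circulation with error at most $1/4$. Let $k_S$ and $k_{S,i}$ be the non-negative integers that belong to the valves. Conservation at $i$ and at $S$ gives

$$\sum_{S\ni i}k_{S,i}=1,\qquad 4k_S=\sum_{i\in S}k_{S,i}.$$

The first equation implies $k_{S,i}\in\{0,1\}$. The second then implies $k_{S,i}=k_S$ for all $i\in S$. So the sets with $k_S=1$ form an exact cover. We have proved the following.

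**Theorem 1** *For every $p\ge3$ it is NP-hard to distinguish $\varepsilon_p(f)\le2^{1-p}$ from $\varepsilon_p(f)>1/4$. Unless P = NP, no polynomial time algorithm always finds a $p$-bit circulation with error at most $2^{p-3}\varepsilon_p(f)$.*

The graph does not depend on $p$, and the reduction takes time polynomial in $p$. The theorem therefore also holds for $p=m$, where the excluded factor is exponential in $m$.

## 3 Light Cuts and Classes

For a vector $z$ on directed edges and a vertex set $A$, let $\partial z(A)$ be the flow leaving $A$ minus the flow entering $A$. This is additive in $A$, so we regard $\partial z$ as a vector on the vertices. We use two standard facts about flows. In the second, $W(A)$ denotes the total weight of the edges of a weighted undirected graph $W$ that have exactly one end in $A$.

*Integrality.* If all entries of $\partial z$ are multiples of $\Delta$, then one can compute a vector $z'$ of multiples of $\Delta$ with $\partial z'=\partial z$ and $|z'-z|<\Delta$ on every edge.

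*Cut criterion.* A vector $d$ on the vertices equals $\partial z$ for a flow $z$ in $W$ that carries at most $c$ times the weight on each edge, in either direction, if and only if $|d(A)|\le cW(A)$ for all $A$.

A weighted graph $H$ *embeds* in $W$ with congestion $c$ if the weight of each edge $uv$ of $H$ can be distributed over $u$-$v$ paths in $W$ so that each edge of $W$ receives at most $c$ times its own weight. An embedding of least congestion, with polynomially many paths, can be found by linear programming.

For a weighted graph $T$ whose vertex set contains $V$, let $T[A]$ be the least weight of a cut in $T$ that separates $A$ from $V\setminus A$. A *decomposition tree* of a graph $W$ on $V$ is a rooted tree with leaf set $V$ in which the edge above a node has weight $W(X)$, where $X$ is the set of leaves below that node. We quote two results.

**Fact 1** *Let $W$ be a weighted graph on $V$ whose size and whose ratio of largest to smallest weight are bounded by a fixed polynomial in $m$.*

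*(a) [HHR03] In polynomial time one can compute a decomposition tree $T$ such that every graph on $V$ that embeds in $T$ with congestion $1$ embeds in $W$ with congestion $O(\log^2m\log\log m)$.*

*(b) [RS14] There exists a decomposition tree $T$ with $T[A]\le O(\log m\log\log m)\,W(A)$ for all $A\subseteq V$.*

If $W$ is disconnected, the trees of its components are joined by edges of weight zero.

**Fact 2** ([MM10, Theorem 3.6]) *For a weighted graph $T$ whose vertex set contains $V$, one can compute in polynomial time a weighted graph $H$ on $V$ that embeds in $T$ with congestion $O(\log m)$ and satisfies $H(A)\ge T[A]$ for all $A\subseteq V$.*

Let $T$ be any decomposition tree of $W$ and let $\lambda>0$. We obtain a forest $T'$ by deleting the edges of weight less than $\lambda$. The set $X$ of leaves below a deleted edge is called *light*; it satisfies $W(X)<\lambda$. Two vertices of $V$ are in the same *class* if they lie in the same component of $T'$.

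**Lemma 1**

*(a) Every light set is a union of classes. The indicator vector of every class is a linear combination of the indicator vectors of $V$ and of the light sets.*

*(b) Suppose that $d\in\mathbb R^V$ sums to zero on every class and that $|d(X)|\le W(X)+\lambda$ for all $X$. Then $|d(A)|\le2T'[A]$ for all $A$.*

*(c) One can compute a forest $F$ on $V$, with unit weights, whose components are the classes and which satisfies $\lambda F(A)\le2T'[A]$ for all $A$.*

**Proof:** (a) No component of $T'$ crosses a deleted edge, which gives the first claim. The leaves below the top node of a component form either $V$ or a light set. The class is obtained from this set by removing the disjoint light sets that hang directly below the component.

(b) Route $d$ in $T$. The edge above $X$ carries $d(X)$. By (a), this is zero for a deleted edge. For any other edge its absolute value is at most $2W(X)$. So $d$ is routed in $T'$ within twice the weights.

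(c) Join the vertices of each class into a path, in the left-to-right order of the leaves of $T$. The leaves below any node form an interval in this order. Hence, when the edges of $F$ are routed in $T'$, each edge of $T'$ is used at most twice. Its weight is at least $\lambda$. ∎

## 4 An Approximation Algorithm when the Exponents are Known

In this section each edge $e$ has a *unit* $g(e)$, which is a power of two. A vector $x$ is *on the grid* if $x(e)$ is a multiple of $g(e)$ for all $e$. Circulations may have negative entries. The graph may have more than $m$ edges; we only require that $|V|\le m$ and that each unit occurs on at most $m$ edges. We are given a rational circulation $f$ and work under the following assumption.

**Proximity Assumption:** There is a circulation $x^*$ on the grid with $|x^*-f|\le g$.

We do not know $x^*$. Our aim is a circulation $x$ on the grid with $|x-f|\le m^{o(1)}g$.

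Let $B=\Theta(\log^4m)$, with a sufficiently large constant, and let $r=\lceil\sqrt{\log m/\log\log m}\,\rceil$. Let $K$ be the least power of two with

$$(K/B)^r\ge16m. \tag{1}$$

We scale so that the smallest unit is $1$, and put

$$\Delta_j=K^j,\qquad\lambda_j=\Delta_j/8,\qquad E_j=\{e\ ;\ \Delta_j\le g(e)<\Delta_{j+1}\}.$$

The units in $E_j$ sum to at most $m\Delta_{j+1}$. The largest index $J$ with $E_J\neq\emptyset$ is polynomial in the input length. We write $z_{<j}$ for the vector that agrees with $z$ on $E_0\cup\dots\cup E_{j-1}$ and vanishes elsewhere.

We will construct partitions $P_0,\dots,P_J$ of $V$. A vector $z$ is called *$j$-neutral* if

$$\partial z_{<i}(C)=0\qquad\text{for all }i\le j\text{ and all }C\in P_i.$$

The partitions must meet two demands. Their classes must be weakly connected to each other, so that we can determine the numbers $\partial x^*_{<j}(C)$. Inside a class, neutral vectors must be able to move a substantial amount of flow.

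**The partitions.** We represent the neutral vectors by a weighted graph $H_j$ on $V$, whose edges we call *links*. A link $uv$ has a weight $w$, an *age* $a\in\{1,\dots,r\}$, and a vector $\varphi\in\mathbb R^E$. The vector $\varphi$ is a $j$-neutral flow of value one from $u$ to $v$, and it vanishes outside $E_{j-a}\cup\dots\cup E_{j-1}$. Reversing a link changes the sign of $\varphi$. These vectors are needed only in the analysis. There is at most one link for each age and each pair of distinct vertices.

We maintain four invariants.

- **(I1)** The links of age $a$ have total weight at most $B^am\Delta_{j-a+1}$.
- **(I2)** For $e\in E_i$ with $i<j$, the sum of $w|\varphi(e)|$ over all links is at most $B^{j-i}g(e)$.
- **(I3)** If $z$ is $j$-neutral and $|z|\le g$, then $|\partial z_{<j}(A)|\le H_j(A)$ for all $A$.
- **(I4)** We have a forest $F_j$ whose components are the classes of $P_j$, and $\lambda_jF_j(A)\le H_j(A)$ for all $A$.

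The partition $P_0$ consists of singletons, and $H_0$ and $F_0$ have no edges. For $j\ge1$ we first form a graph $W_j$ from $H_{j-1}$.

1. We discard the links of age $r$. By (I1) and (1), their total weight is at most $m\Delta_j(B/K)^r\le\lambda_j/2$.
2. We discard the links of weight less than $\lambda_j/(rm^2)$. Their total weight is also at most $\lambda_j/2$.
3. We add each edge $e\in E_{j-1}$ that is not a loop, with weight $g(e)$ and age $0$. Its vector is the unit vector of $e$, which is $(j-1)$-neutral.

By (I3), every $(j-1)$-neutral $z$ with $|z|\le g$ satisfies

$$|\partial z_{<j}(A)|\le W_j(A)+\lambda_j\qquad\text{for all }A. \tag{2}$$

The weights in $W_j$ lie between $\min(\Delta_{j-1},\lambda_j/(rm^2))$ and $m\Delta_j$, so Fact 1(a) applies. We compute its tree $T$ and apply Lemma 1 with $\lambda=\lambda_j$. This gives the forest $T'$, the partition $P_j$ into classes, and the forest $F_j$.

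Next we apply Fact 2 to $T'$ and double the weights of the result. We obtain a graph $H$ on $V$ with $H(A)\ge2T'[A]$ that embeds in $T'$ with congestion $O(\log m)$. In particular, each edge of $H$ lies inside a class. By Fact 1(a) and the choice of $B$, the graph $H$ embeds in $W_j$ with congestion $B/2$.

We compute such an embedding and turn each of its paths into a link. The weight of the link is the weight of the path. Its vector is the sum of the vectors along the path, and its age is one more than the largest age on the path. The vector is $(j-1)$-neutral and has the required support. It is also $j$-neutral, since the ends of the path lie in the same class of $P_j$.

Finally, we merge links with equal ends and equal age by adding their weights and taking the weighted average of their vectors. We then round each weight up to a power of two. The result is $H_j$.

We check the invariants. In $W_j$, the edges of age $a\ge0$ have total weight at most $B^am\Delta_{j-a}$. Every path of age $a+1$ uses one of them. The congestion is $B/2$ and the final rounding costs at most a factor two, so (I1) follows. For the same reason, and by the triangle inequality, the sum in (I2) is at most $B$ times the corresponding sum for $W_j$, which is at most $B^{j-1-i}g(e)$. Since $H_j(A)\ge2T'[A]$, invariant (I3) follows from (2) and Lemma 1(b), and (I4) follows from Lemma 1(c).

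**The upward pass.** We show that the numbers $\partial x^*_{<j}(C)$, $C\in P_j$, can be computed. For $j=0$ they are zero. Suppose that they are known for all indices below $j$. By linear programming we can then find a circulation $y$ with $|y-f|\le g$ such that $y-x^*$ is $(j-1)$-neutral. The program is feasible, because $x^*$ is a solution.

Let $X$ be a light set of stage $j$. Applying (2) to $(y-x^*)/2$ gives

$$|\partial y_{<j}(X)-\partial x^*_{<j}(X)|\le2(W_j(X)+\lambda_j)<\Delta_j/2.$$

The number $\partial x^*_{<j}(X)$ is a multiple of $\Delta_j$, since $x^*$ is a circulation whose values on $E_j\cup\dots\cup E_J$ are multiples of $\Delta_j$. It is therefore the multiple of $\Delta_j$ nearest to $\partial y_{<j}(X)$. As $\partial x^*_{<j}(V)=0$, Lemma 1(a) now gives the values on the classes.

After stage $J$, one more linear program yields a circulation $y$ with $|y-f|\le g$ such that $y-x^*$ is $J$-neutral.

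**The downward pass.** We treat $j=J,\dots,0$ in turn. Before step $j$, the vector $y$ is a circulation that is on the grid on $E_{j+1}\cup\dots\cup E_J$, and $y-x^*$ is $j$-neutral.

Orient $F_j$ arbitrarily and let $D$ be the graph on $V$ with the edges of $E_j$ and of $F_j$. Call a circulation $q$ in $D$ *good* if $y+q$ is on the grid on $E_j$.

**Lemma 2** *A good circulation $q$ with $|q|<\Delta_{j+1}$ can be computed in polynomial time.*

**Proof:** We first show that a good circulation exists. Let $z=y-x^*$. The vector $\partial z_{<j}$ sums to zero on each component of $F_j$, so it equals $\partial\psi$ for some vector $\psi$ on $F_j$. Consider the vector on $D$ that is $z$ on $E_j$ and $\psi$ on $F_j$. Its net flow at every vertex is a multiple of $\Delta_{j+1}$, because $z$ is a circulation whose values on $E_{j+1}\cup\dots\cup E_J$ are such multiples. By integrality, adding a suitable circulation makes all its entries multiples of $\Delta_{j+1}$. This circulation is good.

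To find one without knowing $x^*$, compute a minimum spanning forest $R$ of $D$, where $e\in E_j$ has length $g(e)$ and the edges of $F_j$ have length zero. Then $F_j\subseteq R$. Let $q_0$ be the unique circulation in $D$ with $q_0(e)=-y(e)$ for all $e\notin R$.

We claim that $q_0$ is good. Start from any good $q_1$, and for each $e\notin R$ subtract $y(e)+q_1(e)$ times the fundamental cycle of $e$. This amount is a multiple of $g(e)$. By the choice of $R$, the unit of every edge of $E_j$ on the cycle divides $g(e)$. So the circulation remains good, and the final result is $q_0$.

By integrality we round $q_0$ to a circulation $q_0'$ of multiples of $\Delta_{j+1}$. Then $q=q_0-q_0'$ is as required. ∎

The edges of $F_j$ are not edges of the network, so their share of $q$ has to be rerouted. Let $d$ be the vector of net flows of the restriction of $q$ to $F_j$. By (I4),

$$|d(A)|\le\Delta_{j+1}F_j(A)\le8K\,H_j(A).$$

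By the cut criterion, $d$ can be routed in $H_j$ with at most $8Kw$ on a link of weight $w$. Replace the flow on each link by the corresponding multiple of its vector $\varphi$. By (I2) and the bound on the ages, we obtain a $j$-neutral vector $z'$ with

$$\partial z'=d,\qquad|z'|\le8KB^rg,\qquad z'=0\text{ outside }E_{j-r}\cup\dots\cup E_{j-1}.$$

These conditions are linear, so we can find such a $z'$ by linear programming.

We add to $y$ both $z'$ and the restriction of $q$ to $E_j$. The new $y$ is a circulation and is on the grid on $E_j\cup\dots\cup E_J$. Both added vectors are $j$-neutral, so step $j-1$ can begin.

After step $0$, the circulation $y$ is on the grid. An edge $e\in E_i$ starts within $g(e)$ of $f(e)$. It changes by at most $8KB^rg(e)$ in each of the steps $i+1,\dots,i+r$, by at most $Kg(e)$ in step $i$, and not at all otherwise. Hence $|y-f|\le\beta g$, where

$$\beta=10rKB^r,\qquad\log\beta=O\Big(\frac{\log m}{r}+r\log\log m\Big)=O\big(\sqrt{\log m\log\log m}\big).$$

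All numbers have polynomial length. The weights of each $W_j$ are powers of two in a polynomial range. In the downward pass we take basic solutions of programs with coefficients $0,\pm1$. Each step therefore multiplies the common denominator of $y$ by an integer of polynomial length. Altogether we have shown:

**Lemma 3** *Under the proximity assumption, a circulation $x$ on the grid with $|x-f|\le\beta g$ can be computed in polynomial time, where $\beta=2^{O(\sqrt{\log m\log\log m})}$.*

If the assumption fails, the algorithm may meet an infeasible program, in which case it gives up, or it may return a useless vector. It runs in polynomial time in either case.

## 5 Rounding with One Extra Bit

We return to the original problem. First round each $f(e)$ to a nearest $p$-bit number. If the result is a circulation, it is optimal. Otherwise every $p$-bit circulation differs from it on some edge $e$. It does so by at least $\mathrm{ulp}(f(e))/2$, and hence differs from $f(e)$ by at least $\mathrm{ulp}(f(e))/4$. So we may assume $\varepsilon_p(f)\ge2^{-p-2}$.

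We try every power of two $\varepsilon$ with $2^{-p-2}\le\varepsilon\le1/4$. Let $g(e)=\mathrm{ulp}((1-\varepsilon)f(e))$, and let $t(e)$ be the least power of two that is at least $\max(g(e),\varepsilon f(e))$. Then $t(e)\le8\varepsilon f(e)$. We replace $e$ by parallel copies with units

$$g(e),\ 2g(e),\ 4g(e),\ \dots,\ 2t(e).$$

The first copy carries $f(e)$ and the others carry zero. Each unit occurs on at most $m$ edges.

Suppose that $\varepsilon\ge\varepsilon_p(f)$, and let $x^*$ be an optimal $p$-bit circulation. Since $x^*(e)\ge(1-\varepsilon)f(e)$, it is a multiple of $g(e)$. Among the numbers congruent to $x^*(e)$ modulo $2g(e)$, put one nearest to $f(e)$ on the first copy. It is within $g(e)$ of $f(e)$. The remainder of $x^*(e)$ is a multiple of $2g(e)$ of absolute value at most $t(e)+g(e)\le2t(e)$. Its binary expansion distributes it over the other copies, with at most one unit on each. Thus the proximity assumption holds.

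We apply Lemma 3 and add up the copies of each edge. The result is a circulation $x$ in which $x(e)$ is a multiple of $g(e)$ and

$$|x(e)-f(e)|\le4\beta t(e)\le32\beta\varepsilon f(e).$$

If $32\beta\varepsilon\le1/2$, then

$$0\le x(e)\le\tfrac32f(e)\le2(1-\varepsilon)f(e)<2^{p+1}g(e),$$

so $x(e)$ is a $(p+1)$-bit number. The extra bit is needed only when $x(e)$ passes the next power of two above $(1-\varepsilon)f(e)$. This is the event that the valves of Section 2 exploit.

Among the zero circulation and all results that are $(p+1)$-bit circulations, we return one of least error. If $128\beta\varepsilon_p(f)\le1$, then some trial has $\varepsilon_p(f)\le\varepsilon\le2\varepsilon_p(f)$, and it yields error at most $64\beta\varepsilon_p(f)$. Otherwise the zero circulation has error less than $128\beta\varepsilon_p(f)$. This proves our main result.

**Theorem 2** *Given a rational circulation $f\ge0$ on $m$ edges and $p$ in unary, one can compute in polynomial time a $(p+1)$-bit circulation whose error is at most $2^{O(\sqrt{\log m\log\log m})}\,\varepsilon_p(f)$.*

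We do not know whether the factor can be made polylogarithmic.

## 6 The Error in Terms of Cuts

In the example of the introduction, a cut contains one edge whose flow is far below that of all the others. We show that, up to logarithmic factors, a large error always comes from a gap of this kind.

A *bond* is a minimal non-empty cut, with directions ignored. The *gap* $\kappa(f)$ is the least $\kappa\ge1$ with the following property. For every bond and every edge $e$ in it, the edges of the bond with flow less than $f(e)$, if there are any, carry at least $f(e)/\kappa$ in total. The gap can be constant even when the flow values span many orders of magnitude, as part (c) below illustrates.

**Theorem 3**

*(a) Every circulation $f>0$ satisfies $\varepsilon_p(f)=O(\kappa(f)\,2^{-p}\log^2m\log\log m)$.*

*(b) If $\kappa(f)>1$, there is a circulation $f'$ with $f/2\le f'\le3f/2$ and $\varepsilon_p(f')\ge\min(1,\kappa(f)2^{-p})/12$.*

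*(c) For every integer $h$ with $1\le h\le2^{p-3}$, there is a circulation $f$ on $2^{h+1}-1$ edges with $\kappa(f)\le2$ and $\varepsilon_p(f)\ge h2^{-p-1}$.*

**Proof:** (a) Let $\kappa=\kappa(f)$ and $g(e)=\mathrm{ulp}(2f(e))\le2^{2-p}f(e)$. The multiples of $g(e)$ in $[0,2f(e)]$ are $p$-bit numbers. We start with $y=f$ and treat the values $\gamma$ of $g$ in decreasing order. Before the step for $\gamma$, the circulation $y$ is on the grid wherever $g>\gamma$.

Call an edge *fine* if $g(e)<\gamma$ and *coarse* otherwise, and let $\lambda=2^{p-3}\gamma/\kappa$. In $f$, a coarse edge carries at least $2^{p-2}\gamma$, and more than any fine edge. So if a bond has edges of both kinds, its fine edges carry at least $2\lambda$ in total. This follows from the definition of $\kappa$, applied to the smallest coarse edge of the bond.

Let $W$ consist of the fine edges with $f(e)\ge\lambda/m$, with weights $\min(f(e),\lambda)$. Apply Lemma 1 to the tree of Fact 1(b), and let $\alpha=O(\log m\log\log m)$ be the factor in that fact.

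If $X$ is light, the fine edges in its cut carry less than $2\lambda$ in $f$. The cut is a disjoint union of bonds, each oriented as the cut itself, and none of these bonds can have edges of both kinds. The net flow of $y$ across each bond is zero. Hence the net flow of $y$ out of $X$ on fine edges is zero. By Lemma 1(a), the same holds for every class.

We can therefore replace the fine part of $y$ by a vector $\psi$ on $F$ with the same net flows. Together with the values of $y$ on the edges of unit $\gamma$, it forms a vector whose net flows are multiples of $\gamma$. Integrality gives a circulation $q$ on these edges and $F$, with $|q|<\gamma$, such that $y+q$ is on the grid on the edges of unit $\gamma$. The net flows $d$ of the part of $q$ on $F$ satisfy

$$|d(A)|\le\gamma F(A)\le(2\gamma/\lambda)\,T[A]\le16\alpha\kappa2^{-p}\,W(A).$$

We add $q$ on the edges of unit $\gamma$ and route $d$ in $W$ by the cut criterion. This completes the step.

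An edge $e$ changes by less than $g(e)$ in its own step. In an earlier step it changes by at most $16\alpha\kappa2^{-p}\min(f(e),\lambda)$, and only if $\lambda\le mf(e)$. Successive values of $\lambda$ differ by a factor of at least two, so these minima sum to at most $(3+\log m)f(e)$. The final error is thus $O(\alpha\kappa2^{-p}\log m)$. If it is at most $1$, then $y$ is a $p$-bit circulation. Otherwise the zero circulation meets the bound.

(b) Choose a bond and an edge $e$ that attain $\kappa=\kappa(f)$, and let $S$ be the set of edges of the bond with flow less than $f(e)$. Let $\ell(z)$ be the net flow of $z$ across the bond on the edges of $S$. Let $z^*$ maximize $\ell$ among the circulations with $|z|\le f$, and put $\omega=\ell(z^*)$. Both sides of a bond are connected, so some cycle crosses it only in $e$ and in one edge of $S$. Hence $0<\omega\le f(e)/\kappa$.

Let $\gamma=\mathrm{ulp}(f(e)/4)$. On the circulations $f+\theta z^*$ with $|\theta|\le1/2$, the function $\ell$ covers an interval of length $\omega$. So one of them, $f'$, has $\ell(f')$ at distance at least $\min(\omega,\gamma)/2$ from all multiples of $\gamma$.

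Let $x$ be a $p$-bit circulation with error $\varepsilon\le1/2$ with respect to $f'$. Then $x\ge f/4$. The edges of the bond outside $S$ therefore carry multiples of $\gamma$, and so $\ell(x)$ is a multiple of $\gamma$. Also $|x-f'|\le\frac32\varepsilon f$, which gives $|\ell(x)-\ell(f')|\le\frac32\varepsilon\omega$. Thus

$$\varepsilon\ge\min(1,\gamma/\omega)/3\ge\min(1,\kappa2^{-p})/12.$$

(c) Let $N=2^p$. Take a complete binary tree of height $h$, directed away from the root. Merge its leaves into a vertex $o$, and add an edge of depth $0$ from $o$ to the root. An edge of depth $j$ carries $a2^{-j}$, where $a=3N/4$ at depth $0$, and the two edges following an edge with value $a$ have values $a\pm\frac12$. This is a circulation, and all values $a$ lie in $[11N/16,13N/16]$. So deeper edges carry less flow, and flows of equal depth differ by a factor less than two.

A bond separates a connected set $X$ of inner vertices from the rest. Let $e$ and $e'$ be in the bond, with $f(e')<f(e)$. If they have the same depth, then $f(e')\ge f(e)/2$. Otherwise, consider the edge on the way to $e'$ that has the depth of $e$. Its head is in $X$ and it carries at least $f(e)/2$. All of this flow leaves $X$ on deeper edges. Hence $\kappa(f)\le2$.

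Let $x$ be a $p$-bit circulation. We may assume that its error is at most $1/4$. On an edge of depth $j$ it then carries $b2^{-j}$ with $b\ge N/2$, so $b$ is an integer. By conservation, the two following edges have values $b\pm k$ for an integer $k$. Their deviations are $(b-a)\pm(k-\frac12)$, and one of these has absolute value at least $|b-a|+\frac12$. Some edge of depth $h$ therefore has $|b-a|\ge h/2$, and its relative error is at least $h/(2N)$. ∎
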